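# FedARU: Optimal Asynchronous Federated Learning without Smoothness or Convexity via Audited Relay Update

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous Federated Learning (FL) avoids waiting for slow devices, at the price of stale models trained on heterogeneous data. The convergence theorem of FedASMU requires smooth losses, strong convexity and bounded staleness. We remove all three requirements and determine the optimal rate, up to absolute constants, on every schedule of uploads, local steps and mid-training downloads. First, we propose Audited Relay Update (FedARU), in which later devices correct a local trajectory by evaluating a single point of it. With staleness $\tau$ and $K$ local steps, it finds a $(\delta,\epsilon)$-Goldstein critical point within $O(\tau\Delta(\zeta^2+\mathcal G^2/K)\delta^{-1}\epsilon^{-3})$ global updates. Here $\Delta$ is the initial gap, $\mathcal G$ bounds the stochastic gradients and $\zeta$ bounds the heterogeneity. This improves the best bound known to us by a factor of order $\min\{K,\mathcal G^2/\zeta^2\}$. Then, for all sufficiently small $\epsilon$, we prove a matching lower bound for all randomized algorithms, even with exact gradients.

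## 1 Introduction

FL trains a shared model on data that remain on edge devices (McMahan et al. 2017). The devices differ in speed and in data. Asynchronous FL addresses the first difference by processing uploads as they arrive (Xie, Koyejo, and Gupta 2019). Each upload is then both stale and biased toward the data of one device.

FedASMU (Liu et al. 2024) lets a device download a fresh global model during local training, which we call a *refresh*. Its convergence theorem assumes $L$-smooth and strongly convex losses. It also assumes unbiased stochastic gradients with second moment at most $\mathcal G^2$ and mean squared distance at most $\mathcal V^2$ from the global gradient. With staleness at most $\tau$ and at least $K_{\min}$ local steps per upload, it bounds the expected squared gradient norm after $T=K_{\min}^6$ updates. The bound contains a term of order at least $L\tau^2\mathcal G^2T^{-1/6}$.

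Other analyses give better rates, but they also rely on smoothness or on some form of convexity. The ReLU networks commonly trained by FL have neither property. For general Lipschitz losses, small gradients cannot be found in finite time, and the standard notion of a critical point is that of Goldstein (1977); see Zhang et al. (2020). To our knowledge, it has remained open whether local steps help for such losses and how much staleness costs.

In this paper, we answer both questions within the system model of FedASMU. Our contributions are as follows.

- We associate a number $W$, the *relay length*, with every schedule. FedARU finds a $(\delta,\epsilon)$-critical point when $W\ge C\Delta\mathcal G^2/(\delta\epsilon^3)$, without smoothness, convexity or a staleness bound (Theorem 1).
- We prove that no algorithm does so when $W\le c\Delta\mathcal G^2/(\delta\epsilon^3)$ and $\epsilon$ is small (Theorem 2). Both $C$ and $c$ are absolute constants.
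- We deduce the optimal number of global updates. In units of $\Delta/(\delta\epsilon^3)$, it is $\Theta(\tau\zeta^2+\tau\mathcal G^2/K)$ without refresh and $\Theta(\zeta^2+\tau\mathcal G^2/K)$ with refresh (Corollary 1). For smooth losses, the factor $\tau^2T^{-1/6}$ above improves to $(\bar\tau/T)^{1/2}$, where $\bar\tau$ is the average staleness (Corollary 2).

Section 2 discusses earlier work, Section 3 defines the system model, and Section 4 describes FedARU. Section 5 compares the guarantees and Section 6 concludes. The assumptions, theorems and proofs are in the Appendix.

## 2 Related Work

Asynchronous methods are well understood for smooth losses. Buffering (Nguyen et al. 2022), delay-adaptive steps (Koloskova, Stich, and Jaggi 2022) and clipping (Erickson and Johansson 2026) confine staleness to lower-order terms. Optimal or asymptotically optimal time complexities are known for heterogeneous data (Tyurin and Richtárik 2023; Maranjyan and Richtárik 2025; Mahran, Maranjyan, and Richtárik 2026). The value of local steps has been studied for smooth convex losses (Woodworth et al. 2021; Patel et al. 2024). All these bounds diverge with the smoothness constant.

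Without smoothness, rates are known for asynchronous FL with convex losses (Iakovidou and Kim 2024) and for synchronous FL with weakly convex losses (Yuan and Li 2022). Kungurtsev et al. (2021) prove asymptotic convergence of asynchronous methods for non-smooth non-convex losses. Qiu, Shanbhag, and Yousefian (2023) treat such losses in FL by smoothing, with bounds that depend on the dimension.

The closest work is the online-to-non-convex conversion of Cutkosky, Mehta, and Orabona (2023). On one machine, it finds a $(\delta,\epsilon)$-critical point with $O(\Delta\mathcal G^2/(\delta\epsilon^3))$ stochastic gradients. Sahinoglu and Shahrampour (2024) extend it to networks that communicate after every step. The matching lower bound of Cutkosky et al. comes from gradient noise, which concurrent devices can average out, so it does not determine the cost of staleness. For exact gradients, the lower bounds known to us have order $\mathcal G^2/\epsilon^2$ (Kornowski and Shamir 2022) and $\Delta/(\delta\epsilon)$ (from Carmon et al. 2020). Our construction yields their product, although we claim no priority for this single-machine special case.

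FedARU builds on the conversion of Cutkosky et al. Its local steps use the idea of gradient sliding (Lan 2016). Correcting a proxy loss by a gradient difference is familiar for smooth losses (Karimireddy et al. 2020; Woodworth, Mishchenko, and Bach 2023), and is related to optimism under delayed feedback (Flaspohler et al. 2021). Our lower bound uses the chain function of Carmon et al. (2020), the two alternating devices of Arjevani and Shamir (2015), and random rotations in the graph oracle model (Woodworth et al. 2018). The new ingredients are the one-point audit, which needs no continuity of gradients, and a multi-scale gadget that forces repeated changes of device.

## 3 Asynchronous System Architecture

A server and $m$ devices with weights $p_i$ summing to one minimize
$$\mathcal F(w)=\sum_{i=1}^m p_i\mathcal F_i(w),\qquad w\in\mathbb R^d,$$
starting from $w_0$. With $\partial$ denoting the Clarke subdifferential, let
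$$\|\nabla\mathcal F(w)\|_\delta=\min\Big\{\|g\|:\ g\in\operatorname{conv}\bigcup_{\|y-w\|\le\delta}\partial\mathcal F(y)\Big\}.$$
The point $w$ is $(\delta,\epsilon)$-critical if this quantity is at most $\epsilon$.

**Schedules.** Training consists of jobs $t=1,\dots,T$, numbered in upload order. Version $o$ of the server state contains the uploads of jobs $1,\dots,o$. Job $t$ runs on a random device $i_t$ and has $K_t\ge1$ local steps, each of which queries one stochastic gradient of $\mathcal F_{i_t}$. When $k$ steps remain, the job may download version $o_t(k)$, where
$$0\le o_t(K_t)\le\dots\le o_t(1)\le t-1.$$
Its staleness is $\tau_t=t-o_t(K_t)$. Without refresh, $o_t$ is constant. The numbers $K_t$ and $o_t(k)$ form the *schedule*, which is arbitrary but fixed.

**Algorithms.** A query may be any measurable function of a shared random seed, the device identities, the earlier answers of its own job, and all answers of the jobs in the available version. The output may depend on all answers. Thus jobs communicate only through the server, with no limit on message size or on the number of refreshes.

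**Relay length.** Let $Q=\max\{1,\lfloor\mathcal G^2/\zeta^2\rfloor\}$. A *relay* is a sequence $(t_1,k_1),\dots,(t_R,k_R)$ such that
$$1\le k_r\le\min\{K_{t_r},Q\}\quad\text{for all }r,\qquad o_{t_r}(k_r)\ge t_{r-1}\quad\text{for }r\ge2.$$
In words, each job performs its last $k_r$ steps after seeing the upload of its predecessor. Every subsequence of a relay is a relay. The *relay length* $W$ is the maximum of $\sum_rk_r$ over all relays. Our theorems compare it with
$$W_\epsilon=\frac{\Delta\mathcal G^2}{\delta\epsilon^3}.$$

## 4 Audited Relay Update

FedARU maintains a model $w$ and a momentum $u$. Its parameters are
$$H=\Big\lceil\frac{48^2\mathcal G^2}{\epsilon^2}\Big\rceil,\quad S=\Big\lceil\frac{32\Delta}{\delta\epsilon}\Big\rceil,\quad D=\frac{\delta}{4H},\quad \eta=\frac{D}{3\mathcal G\sqrt H},\quad \varrho=\min\Big\{\frac\delta2,\frac\Delta{\mathcal G}\Big\}.$$
We write $\Pi$ for the projection onto the ball $\{v:\|v\|\le D\}$.

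### 4.1 Model Update on the Server

The server passes the state along a longest relay. Job $t_r$ downloads once, when $k_r$ steps remain, and jobs outside the relay are ignored. The work is divided into *segments*. Each segment advances $(w,u)$ by some number of training steps and returns a corrected gradient sum $h$.

**Algorithm 1: FedARU on the server**

1. Perform three runs on disjoint sets of jobs. Each run starts from $w=w_0$, $u=0$ and has $S$ epochs.
2. In epoch $e$, record the starting model $w^{(e)}$. Execute segments until their total number $N_e$ of training steps is at least $H$. Let $\hat g_e$ be the sum of their vectors $h$, divided by $N_e$.
3. Each run draws $e$ uniformly from $\{1,\dots,S\}$ and proposes $(w^{(e)},\hat g_e)$.
4. Return the proposed model $\hat w$ whose vector $\hat g_e$ has the smallest norm.

### 4.2 Model Update on Devices

The local rule of FedASMU must change once smoothness is dropped. To see this, fix a learning rate $\eta_0<\delta/2$. On $\mathbb R$, take $\mathcal F(w)=\max\{w,-2\delta\}$ and two devices with losses $\mathcal F\pm\psi$, where $|\psi'|\le3$, $\psi'(0)=1$ and $\psi'(-2\eta_0)=-3$. From $w_0=0$, gradient descent on one device never moves, and on the other it alternates between $0$ and $-2\eta_0$. If refreshes and uploads occur after even numbers of steps, the global model stays at $0$ for all mixing weights. Yet $\|\nabla\mathcal F\|_\delta=1$ at every iterate.

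Thus a local trajectory can visit points where its own device is biased, however small the steps are. FedARU lets other devices measure this bias.

**Algorithm 2: a segment of $n$ training steps on device $i$, from state $(w,u)$**

1. *Train.* Set $x_0=w$. For $l=0,\dots,n-1$, draw $\lambda_l$ uniformly from $[0,1]$ and $\xi_l$ uniformly from the unit ball. Set
$$u_l=\Pi\Big(u-\frac{3\eta n}{n+l}\sum_{j<l}g_j\Big),\qquad y_l=x_l+\lambda_lu_l+\varrho\xi_l,\qquad x_{l+1}=x_l+u_l,$$
and query a stochastic gradient $g_l$ at $y_l$.
2. *Probe.* Draw $y$ uniformly from $y_0,\dots,y_{n-1}$. Let $A$ be the sum of $n$ new stochastic gradients of $\mathcal F_i$ at $y$. Upload $x_n$, $u$, $y$ and $\sum_lg_l-A$.
3. *Audit.* The following jobs compute a sum $A'$ of $n$ stochastic gradients of their own losses at $y$.
4. *Correct.* Set $\hat\gamma=A'-A$ and $h=\sum_lg_l+\hat\gamma$. The new state is $(x_n,u^+)$, where $u^+=\Pi(u-\eta h)$.

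Each message contains a constant number of vectors. Segments are assigned to jobs in one of two modes, and the assignment does not depend on any random outcome.

**Audited mode.** This mode applies if the jobs with $k_r\ge3$ contribute at least $W/2$ to the relay. Keep only these jobs, and give each the *capacity* $n_r=\lfloor k_r/3\rfloor$. A job first makes up to $n_r$ queries for the pending audit, if there is one, and applies the correction if it completes that audit. If no audit remains pending and the run is unfinished, it then trains and probes with $n=n_r$.

**Single-step mode.** Otherwise, the relay contains at least $W/4$ jobs. Each performs a segment with $n=1$ and $\hat\gamma=0$, without probe or audit.

## 5 Evaluation of the Guarantees

The evaluation is analytical. Both corollaries follow from Theorems 1 and 2 in the Appendix.

### 5.1 Comparison for Non-smooth Losses

**Corollary 1.** *Let $\zeta\le\mathcal G$, let every job have $K$ steps, and let $\epsilon$ be as in Theorem 2. Up to absolute constants, the optimal cost of attaining $\mathbb E\|\nabla\mathcal F(\hat w)\|_\delta^2\le\epsilon^2$ is $\Delta/(\delta\epsilon^3)$ times the last column below.*

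| Schedule | Cost | Previous upper bound | Optimal |
|---|---|---|---|
| No refresh: $o_t(k)=(t-\tau)_+$ | updates | $\tau\mathcal G^2$ | $\tau(\zeta^2+\mathcal G^2/K)$ |
| Refresh: $o_t(k)=(t-\lceil k\tau/K\rceil)_+$ | updates | $(1+\tau/K)\mathcal G^2$ | $\zeta^2+\tau\mathcal G^2/K$ |
| Synchronous, any number of jobs per round | rounds | $\mathcal G^2$ | $\zeta^2+\mathcal G^2/K$ |

The third column is obtained by running the method of Cutkosky et al. on the same schedule, with a new random device for each gradient.

*Proof.* In the first row, $W=\lceil T/\tau\rceil\min\{K,Q\}$. In the third row, $R$ rounds give $W=R\min\{K,Q\}$.

In the second row, put $\nu=\min\{K/\tau,Q\}$. Every relay has $k_r\le\nu(t_r-t_{r-1})$ for $r\ge2$, so $W\le Q+\nu T$. Taking $k_r=\max\{1,\lfloor\nu\rfloor\}$ throughout gives $W\ge\nu T/2$.

Finally, $Q=\Theta(\mathcal G^2/\zeta^2)$, and the condition on $\epsilon$ gives $cW_\epsilon\ge Q/c^2\ge2Q$. Hence additive terms of size $Q$ affect only the constants. ∎

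Without refresh, staleness therefore multiplies the whole cost. A refresh removes it from the heterogeneity term, and from that term only.

### 5.2 Comparison with the FedASMU Theorem

**Corollary 2.** *Let Assumptions 1–4 hold with $\zeta=\mathcal V$, and let $\nabla\mathcal F$ be $L$-Lipschitz. Consider any schedule with average staleness $\bar\tau$ and $K_t\ge K_{\min}$. Once $T/\bar\tau$ is sufficiently large,*
$$\mathbb E\|\nabla\mathcal F(\hat w)\|^2=O\left(\sqrt{\frac{L\Delta\bar\tau\,(\mathcal V^2+\mathcal G^2/K_{\min})}{T}}\right).$$

*Proof.* At least $T/2$ jobs have $\tau_t\le\lfloor2\bar\tau\rfloor$. Taking every $\lfloor2\bar\tau\rfloor$-th of them gives a relay, so $W\ge T\min\{K_{\min},Q\}/(4\bar\tau)$. Also $Q\ge\mathcal G^2/(2\mathcal V^2)$. Apply Theorem 1 with $\epsilon^4=CL\Delta\mathcal G^2/W$ and $\delta=\epsilon/L$, and use $\|\nabla\mathcal F(w)\|\le\|\nabla\mathcal F(w)\|_\delta+L\delta$. ∎

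This improves the dependence of the FedASMU bound on both $T$ and staleness. It needs neither convexity nor a relation between $T$ and $K_{\min}$. We do not claim that it is optimal for smooth losses, for which specialized methods pay less for staleness. Theorem 2 shows that their advantage cannot survive without smoothness.

## 6 Conclusion

We have determined, up to absolute constants, which schedules allow asynchronous FL to find critical points of Lipschitz losses. Up to about $\mathcal G^2/\zeta^2$ consecutive local steps are fully useful, and further steps do not help in the worst case.

The guarantee concerns FedARU, since the original FedASMU rule can fail in this setting, and it assumes that devices are drawn independently of the schedule. The lower bound uses a dimension that is at least exponential in $\mathcal G^2/\epsilon^2$. Concurrent jobs may help more in small dimension, or when $\mathcal G$ consists mostly of noise.

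## Appendix

### A.1 Details for Model Update

For a segment with $n$ training steps, put $\rho=1/(3\eta n)$ and
$$X=\sum_l\langle g_l,u_l\rangle+\langle\hat\gamma,u\rangle+\frac\rho2\sum_l\|u_l-u\|^2-\frac{3\eta}2\Big(\sum_l\|g_l\|^2+\|\hat\gamma\|^2\Big),$$
where the sums run over $0\le l<n$.

**Lemma 1.** *For every realization and every $v$ with $\|v\|\le D$,*
$$X\le\langle h,v\rangle+\frac{\|u-v\|^2-\|u^+-v\|^2}{2\eta}.$$

*Proof.* For $0\le l\le n$, let
$$\phi_l(v)=\Big\langle\sum_{j<l}g_j,v\Big\rangle+\frac{\rho(n+l)}2\|v-u\|^2.$$
Its minimizer over the ball is $u_l$, where $u_n$ is defined by the same formula as the other $u_l$. In particular, $u_0=u$ and $\phi_0(u_0)=0$. Strong convexity and Young's inequality give
$$\begin{aligned}\phi_{l+1}(u_{l+1})&\ge\phi_l(u_l)+\frac{\rho n}2\|u_{l+1}-u_l\|^2+\langle g_l,u_{l+1}\rangle+\frac\rho2\|u_{l+1}-u\|^2\\&\ge\phi_l(u_l)+\langle g_l,u_l\rangle-\frac{3\eta}2\|g_l\|^2+\frac\rho2\|u_{l+1}-u\|^2.\end{aligned}\tag{1}$$
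Next, $u^+$ minimizes over the ball the function
$$\phi(v)=\langle h,v\rangle+\frac{\|v-u\|^2}{2\eta}=\phi_n(v)+\langle\hat\gamma,v\rangle+\frac{\rho n}2\|v-u\|^2.$$
Using Young's inequality and then summing (1), we get
$$\phi(u^+)\ge\phi_n(u_n)+\langle\hat\gamma,u\rangle-\tfrac{3\eta}2\|\hat\gamma\|^2\ge X.$$
Finally, $\phi(u^+)\le\phi(v)-\|u^+-v\|^2/(2\eta)$ by strong convexity. ∎

### A.2 Convergence Analysis

**Assumption 1** (Finite gap). Each $\mathcal F_i$ is locally Lipschitz, and $\mathcal F(w_0)-\inf\mathcal F\le\Delta$.

**Assumption 2** (Unbiased and bounded gradients). For every $i$ and almost every $w$, a query uses fresh randomness and returns $g$ with $\mathbb Eg=\nabla\mathcal F_i(w)$ and $\mathbb E\|g\|^2\le\mathcal G^2$.

**Assumption 3** (Bounded heterogeneity). For every $i$ and almost every $w$, $\|\nabla\mathcal F_i(w)-\nabla\mathcal F(w)\|\le\zeta$.

**Assumption 4** (Random selection). The devices $i_t$ are independent, with $\Pr(i_t=i)=p_i$.

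Assumption 2 combines Assumptions 3 and 4 of Liu et al. Their Assumption 5, read as in their proof, implies our Assumption 3 with $\zeta=\mathcal V$ by Jensen's inequality. They impose the bounds along the iterates, and Theorem 1 likewise uses them only at queried points. Our Assumption 4 formalizes their random device selection. When speeds depend on the device, it can be enforced by letting faster devices wait for common deadlines.

**Theorem 1.** *Let Assumptions 1–4 hold, and let $\epsilon\le\min\{\zeta,\mathcal G,\Delta/\delta\}$. There is an absolute constant $C$ such that, on every schedule with $W\ge CW_\epsilon$, FedARU satisfies*
$$\mathbb E\|\nabla\mathcal F(\hat w)\|_\delta^2\le\epsilon^2.$$

If $\zeta<\epsilon$, the theorem applies after increasing $\zeta$ to $\epsilon$.

*Proof.* Let $\mathcal F_\varrho(w)=\mathbb E\mathcal F(w+\varrho\xi)$, with $\xi$ uniform on the unit ball. Since $\mathcal F$ is $\mathcal G$-Lipschitz, $\mathcal F_\varrho$ is continuously differentiable with gradient $\mathbb E\nabla\mathcal F(w+\varrho\xi)$, and $\mathcal F_\varrho(w_0)-\inf\mathcal F_\varrho\le2\Delta$.

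Each $y_l$ has a density. Hence, almost surely, all losses are differentiable at $y_l$ and Assumptions 2 and 3 apply there. Integrating over $\lambda_l$ and $\xi_l$ gives
$$\mathbb E\langle\nabla\mathcal F(y_l),u_l\rangle=\mathbb E[\mathcal F_\varrho(x_{l+1})-\mathcal F_\varrho(x_l)].\tag{2}$$

**One segment.** Let $Y=h-\sum_l\nabla\mathcal F(y_l)$. We claim that, conditionally on the history before the segment,
$$\mathbb EX\ge\mathbb E[\mathcal F_\varrho(x_n)-\mathcal F_\varrho(x_0)]-9\eta n\mathcal G^2,\qquad\mathbb EY=0,\qquad\mathbb E\|Y\|^2\le5n\mathcal G^2.\tag{3}$$

First, consider the audited mode. We include the training device $i$ in the history, because it may have taken part in the preceding audit. In this mode $Q\ge3$ and $n\le Q$, so $n\zeta^2\le\mathcal G^2$. Put $\gamma_l=\nabla\mathcal F(y_l)-\nabla\mathcal F_i(y_l)$, which has norm at most $\zeta$.

Condition further on the training phase and on the choice $y=y_l$. The auditors are independent draws from $p$, and they make fixed numbers of queries that sum to $n$. Therefore $A'$ has mean $n\nabla\mathcal F(y_l)$ and variance at most $n^2\zeta^2+n\mathcal G^2$. Independently, $A$ has mean $n\nabla\mathcal F_i(y_l)$ and variance at most $n\mathcal G^2$. Averaging over the choice of $y$, still conditionally on the training phase, gives
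$$\mathbb E\hat\gamma=\sum_l\gamma_l,\qquad\mathbb E\|\hat\gamma\|^2\le2n^2\zeta^2+2n\mathcal G^2\le4n\mathcal G^2.$$
Since $u_l$ is fixed before $g_l$ is sampled, it follows that
$$\mathbb E\Big[\sum_l\langle g_l,u_l\rangle+\langle\hat\gamma,u\rangle\Big]=\mathbb E\sum_l\big[\langle\nabla\mathcal F(y_l),u_l\rangle-\langle\gamma_l,u_l-u\rangle\big].$$
Young's inequality gives
$$\sum_l\langle\gamma_l,u_l-u\rangle\le\frac\rho2\sum_l\|u_l-u\|^2+\frac{3\eta}2n^2\zeta^2.$$
Together with (2), this proves the first part of (3), because the remaining terms total at most $\frac{3\eta}2(1+1+4)n\mathcal G^2$. The other two parts follow from
$$Y=\sum_l\big(g_l-\nabla\mathcal F_i(y_l)\big)+\Big(\hat\gamma-\sum_l\gamma_l\Big),$$
whose $n+1$ terms are martingale differences.

In the single-step mode, we do not condition on the device. It is independent of $y_0$, so $g_0$ has conditional mean $\nabla\mathcal F(y_0)$ and second moment at most $\mathcal G^2$. Then (3) follows directly from (2).

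**One run.** Since $\epsilon\le\zeta$, we have $Q\le H$, and so $H\le N_e<2H$. Lemma 1 holds for every realization. We may therefore sum it over epoch $e$ with $v=-D\hat g_e/\|\hat g_e\|$, taking $v=0$ if $\hat g_e=0$. The distances telescope, and
$$\sum X\le-DH\|\hat g_e\|+2D^2/\eta.$$
By (3) and the identity $2D^2/\eta+18\eta H\mathcal G^2=12D\mathcal G\sqrt H$,
$$DH\,\mathbb E\|\hat g_e\|\le\mathbb E[\mathcal F_\varrho(w^{(e)})-\mathcal F_\varrho(w^{(e+1)})]+12D\mathcal G\sqrt H,$$
where $w^{(S+1)}$ is the final model of the run. Averaging over the uniformly drawn epoch gives
$$\mathbb E\|\hat g_e\|\le\frac{8\Delta}{S\delta}+\frac{12\mathcal G}{\sqrt H}\le\frac\epsilon2.\tag{4}$$

Let $\bar g_e$ be the average of $\nabla\mathcal F$ over the $N_e$ training points $y_l$ of epoch $e$. These points lie within $2HD+\varrho\le\delta$ of $w^{(e)}$. Moreover, the errors $Y$ of different segments are orthogonal by (3). Hence
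$$\|\nabla\mathcal F(w^{(e)})\|_\delta\le\|\bar g_e\|,\qquad\mathbb E\|\hat g_e-\bar g_e\|^2\le5\mathcal G^2/H.\tag{5}$$

**Three runs.** The runs use disjoint jobs and are independent. By (4) and Markov's inequality, the smallest of the three norms $\|\hat g_e\|$ exceeds $x$ with probability at most $\min\{1,(\epsilon/(2x))^3\}$. Integrating this tail bounds its second moment by $3\epsilon^2/4$. The squared estimation error of the selected run is at most the sum of those of the three runs. By (5) and Minkowski's inequality,
$$\big(\mathbb E\|\nabla\mathcal F(\hat w)\|_\delta^2\big)^{1/2}\le\frac{\sqrt3}2\epsilon+\frac{\sqrt{15}}{48}\epsilon<\epsilon.$$

**Length of the relay.** In the audited mode, $n_r\ge k_r/5$, so the total capacity is at least $W/10$. A run uses three kinds of jobs:

- The jobs that train have total capacity at most $2HS$.
- The jobs that contribute to an audit without completing it have total capacity at most $2HS$.
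- The job that completes the final audit has capacity at most $H$.

Thus $W\ge150HS$ suffices for three runs. It also suffices in the single-step mode, which needs $3HS$ jobs. The conditions on $\epsilon$ give $HS\le2305\cdot33\,W_\epsilon$, which completes the proof. ∎

### A.3 Lower Bound Analysis

**Theorem 2.** *There is an absolute constant $c\in(0,1/2]$ with the following property. Let*
$$\epsilon\le c\min\{\zeta,\ \mathcal G,\ \Delta/\delta,\ \mathcal G^2\delta/\Delta\},$$
*and let the schedule satisfy $W\le cW_\epsilon$. For every randomized algorithm and every even $m$, there is an instance, in some finite dimension, that satisfies Assumptions 1–4 and on which*
$$\mathbb E\|\nabla\mathcal F(\hat w)\|_\delta>\epsilon.$$
*The instance has equal weights, infinitely differentiable losses and exact gradients.*

By Jensen's inequality, the second moment then exceeds $\epsilon^2$. For fixed $\Delta$, $\mathcal G$, $\zeta$ and $\delta$, the condition holds for all small $\epsilon$.

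*Proof.* We start from a chain of $B$ coordinates and place a lock in front of each one. A lock consists of many hidden coordinates, which must be discovered in order and by alternating devices. We first work in normalized units, with $w_0=0$ and integers $B,J\ge1$ to be chosen at the end.

**The chain.** Fix an even $C^\infty$ function $q:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Let $s(x)=\int_0^xq$ and $\Phi=2+s\in[0,4]$. Fix also a nondecreasing $C^\infty$ function $\Psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Following Carmon et al. (2020), set $z_0=1$ and
$$P(z)=\sum_{b=1}^B\big[\Psi(-z_{b-1})\Phi(-z_b)-\Psi(z_{b-1})\Phi(z_b)\big].$$
Its partial derivatives are
$$\partial_bP=-\Psi(|z_{b-1}|)q(z_b)-\Psi'(-z_b)\Phi(-z_{b+1})-\Psi'(z_b)\Phi(z_{b+1}),$$
where the last two terms are absent for $b=B$. The Hessian is tridiagonal with bounded entries. Hence, for an absolute constant $C_0\ge1$:

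- (P1) $|P|\le4B$, $-C_0\le\partial_bP\le0$, and $\nabla P$ is $C_0$-Lipschitz.
- (P2) $\partial_bP(z)=0$ if $|z_b|\ge2$, and also if $z_{b-1}=z_b=0$.
- (P3) If $z_B=0$, then $\|\nabla P(z)\|\ge1$. Indeed, the first $b\ge1$ with $|z_b|\le1$ has $\partial_bP\le-1$.

Let $\omega=\nabla P/\sqrt{1+\|\nabla P\|^2}$. This map is $C_0$-Lipschitz, with $\|\omega\|\le1$ and $\partial_bP\le\omega_b\le0$. By (P3), $\|\omega(z)\|^2\ge1/2$ when $z_B=0$.

**The locks.** Let $M=2JQ+1$. Half of the devices have type $0$ and half have type $1$. A device has coefficients $a=(a_1,\dots,a_M)$ defined as follows.

- For $j=lQ$ with $1\le l\le2J$, set $a_j=2\sqrt J$ if $l$ has the parity of the type, and $a_j=0$ otherwise.
- For all other $j<M$, set $a_j=\sqrt{JQ}$.
- Set $a_M=1$.

The average $\bar a$ of the two types satisfies $|a_j-\bar a_j|\le\sqrt J$ and $\sum_j\bar a_j^{-2}\le5$.

Let $\theta\in(0,1/2)$ be small. For $x\in\mathbb R^{B\times M}$, define
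$$q_{bj}=q(x_{bj}/\theta^j),\qquad z_b=x_{bM}-\theta^Ms(x_{bM}/\theta^M),$$
$$f^a(x)=P(z)+\sum_{b=1}^B\omega_b(z)\sum_{j=1}^Ma_j\theta^js(x_{bj}/\theta^j)\prod_{l<j}(1-q_{bl}).$$
The map $x\mapsto z$ is $1$-Lipschitz. Below, constants in $O(\cdot)$ depend only on $B$, $J$ and $Q$.

Put $\pi_{bj}=q_{bj}\prod_{l<j}(1-q_{bl})$. Then
$$\sum_j\pi_{bj}=1-\prod_j(1-q_{bj})\in[q_{bM},1].$$
Uniformly in $x$, we have $\nabla f^a=\Gamma^a+O(\theta)$, where
$$\Gamma^a_{bj}=\omega_b(z)a_j\pi_{bj}+\mathbf 1\{j=M\}(1-q_{bM})\partial_bP(z).$$
Indeed, a derivative of $\omega_b$ multiplies a sum of size $O(\theta)$. A derivative of $q_{bl}$ has size $O(\theta^{-l})$ and multiplies terms of size $O(\theta^j)$ with $j>l$. These are the only omitted terms.

The formula for $\Gamma^a$ gives
$$\|\Gamma^a\|\le C_0\sqrt B+2\sqrt{JQ},\qquad\|\Gamma^a-\Gamma^{\bar a}\|\le\sqrt J,\qquad|\langle\Gamma^a(x),x\rangle|=O(1).\tag{6}$$
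The last bound holds because $\Gamma^a_{bj}=0$ whenever $|x_{bj}|\ge3$, by (P2).

**The losses.** Let $N=BM$, and let $U\in\mathbb R^{d\times N}$ have orthonormal columns. A device with coefficients $a$ has loss
$$\mathcal F^a(w)=q(\theta\|w\|)f^a(U^\top w)+\|w\|-\theta^{-1}s(\theta\|w\|).$$
This function is $C^\infty$ and affine in $a$, so the global loss is $\mathcal F=\mathcal F^{\bar a}$. With $\chi=q(\theta\|w\|)$,
$$\nabla\mathcal F^a(w)=\chi\,U\Gamma^a(U^\top w)+(1-\chi)\frac w{\|w\|}+O(\theta).\tag{7}$$
The radial term of $\mathcal F^a$ is nonnegative. Thus, for sufficiently small $\theta$, (P1), (6) and (7) give
$$\mathcal F(0)-\inf\mathcal F\le9B,\qquad\|\nabla\mathcal F^a\|\le C_0\sqrt B+3\sqrt{JQ},\qquad\|\nabla\mathcal F^a-\nabla\mathcal F\|\le2\sqrt J.\tag{8}$$

**No early critical point.** Let $\delta_0=1/(4C_0)$ and $x=U^\top w$. We claim that, for sufficiently small $\theta$,
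$$|x_{BM}|<\theta^M\ \text{ or }\ \|w\|\ge3/\theta\quad\Longrightarrow\quad\|\nabla\mathcal F(w)\|_{\delta_0}\ge1/35.\tag{9}$$
Define $v_{bj}=\omega_b(z)/\bar a_j$, so that $\|v\|<3$. Let $V=Uv$ if $\|w\|\le1/(2\theta)$, and $V=Uv+4w/\|w\|$ otherwise. Take any $w'$ with $\|w'-w\|\le\delta_0$, and mark the corresponding quantities with primes.

If $|x_{BM}|<\theta^M$, then $z_B=0$. The inequalities $\partial_bP\le\omega_b\le0$ and $\sum_j\pi'_{bj}\ge q'_{bM}$ give
$$\begin{aligned}\langle\Gamma^{\bar a}(x'),v\rangle&=\sum_b\omega_b(z)\Big[\omega_b(z')\sum_j\pi'_{bj}+(1-q'_{bM})\partial_bP(z')\Big]\\&\ge\langle\omega(z),\omega(z')\rangle\ge\tfrac12-C_0\delta_0=\tfrac14.\end{aligned}$$
If instead $\|w\|\ge3/\theta$, then $\chi'=0$ and this estimate is not needed.

If $\|w\|\le1/(2\theta)$, then $\chi'=1$. Otherwise, (6) and $\|x-x'\|\le\delta_0$ give
$$\Big\langle U\Gamma^{\bar a}(x'),\frac w{\|w\|}\Big\rangle=O(\theta),\qquad\text{and also}\qquad\Big\langle\frac{w'}{\|w'\|},V\Big\rangle\ge1-O(\theta).$$
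In all cases, (7) yields $\langle\nabla\mathcal F(w'),V\rangle\ge1/4-O(\theta)\ge1/5$. This inequality passes to convex combinations, and $\|V\|\le7$, which proves (9). We now fix $\theta$ such that (8) and (9) hold.

**One query reveals at most one coordinate.** Number the coordinates $1,\dots,N$ in lexicographic order. Fix $0\le\ell<N$, and let $(b,j)$ be coordinate $\ell+1$. Consider the open set on which all coordinates after $\ell$ have absolute value below $\theta^M$.

On this set, $z_b=\dots=z_B=0$, so (P2) gives $\omega_{b'}=0$ for all $b'>b$. Also $q_{bj}=1$, so the terms after $j$ in lock $b$ vanish. Consequently, on this set $f^a$ depends only on the first $\ell^+$ coordinates, where $\ell^+=\ell+1$ if $a_j\ne0$, and $\ell^+=\ell$ otherwise. For $\ell=N$, put $\ell^+=N$.

Condition on the devices and on the seed of the algorithm. We assign levels to the queries recursively. The *input level* $\ell$ of a query is the largest output level among the answers it may use, or $0$ if there are none. Its *output level* is $\ell^+$ for its device. These levels do not depend on $U$.

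**Levels are at most $2W$.** For either type, a run of consecutive coordinates with nonzero coefficients has length at most $2Q$, including runs that cross from one lock to the next. Let $\ell_t$ be the last output level of job $t$. Let $W_t$ be the largest length of a relay ending at job $t$, and put $\ell_0=W_0=0$.

Take the last step of job $t$ whose input level equals $\max_{t'\le o_t(k)}\ell_{t'}$, where $k$ is the number of steps then remaining. Such a step exists, because the first step qualifies. From that step on, the level rises only through the job's own queries. Hence, for some $t'\le o_t(k)$,
$$\ell_t\le\ell_{t'}+\min\{k,2Q\},\qquad W_t\ge W_{t'}+\min\{k,Q\}.$$
By induction, $\ell_t\le2W_t\le2W$.

**Random rotation.** Draw $U$ uniformly. Consider an ideal execution in which each query is answered after replacing by zero all columns of $U$ beyond its output level. Treat $\hat w$ as a final query with input level $\max_t\ell_t$.

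By induction, an ideal query $w$ with input level $\ell$ depends only on the columns $U_1,\dots,U_\ell$. Given these, each later column $U_p$ is uniform on a unit sphere in dimension $d-\ell$. Markov's inequality gives
$$\Pr\big(\|w\|<3/\theta\ \text{ and }\ |\langle U_p,w\rangle|\ge\theta^M\big)\le\frac{9\theta^{-2M-2}}{d-N}.$$
For sufficiently large $d$, a union bound shows that, with probability at least $1/2$, none of these events occurs for any query.

In that case, every ideal answer equals the true answer. For $\|w\|<3/\theta$, this follows from the dependence of $f^a$ on the first $\ell^+$ coordinates only. For $\|w\|\ge3/\theta$, the loss near $w$ does not depend on $U$. The ideal and true executions therefore coincide.

If $2W<N$, then $\hat w$ satisfies the hypothesis of (9) on this event. Averaging over the devices and the seed shows that some fixed $U$ gives
$$\mathbb E\|\nabla\mathcal F(\hat w)\|_{\delta_0}\ge1/70.$$

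**Rescaling.** Replace each loss by $w\mapsto100\epsilon(\delta/\delta_0)\,\mathcal F^a(\delta_0w/\delta)$. This multiplies gradients by $100\epsilon$ and turns the radius $\delta_0$ into $\delta$. With $\zeta'=\min\{\zeta,\mathcal G\}$, choose
$$B=\Big\lfloor\frac{\Delta}{3600C_0\delta\epsilon}\Big\rfloor,\qquad J=\Big\lfloor\frac{\zeta'^2}{(600\epsilon)^2}\Big\rfloor.$$
Both are positive when $c$ is small.

By (8), the gap is at most $\Delta$ and the heterogeneity is at most $\zeta$. Since $\zeta'\sqrt Q\le\mathcal G$, every gradient has norm at most $100C_0\epsilon\sqrt B+\mathcal G/2$. This is at most $\mathcal G$ for small $c$, because $\epsilon^2B\le\epsilon\Delta/\delta\le c\mathcal G^2$.

Finally, $Q\ge\mathcal G^2/(2\zeta'^2)$, so $BJQ\ge cW_\epsilon\ge W$ for small $c$. Hence $N=B(2JQ+1)>2W$, and
$$\mathbb E\|\nabla\mathcal F(\hat w)\|_\delta\ge\frac{100\epsilon}{70}>\epsilon.\qquad∎$$
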